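\documentclass[12pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dt}{\Delta t}
\newcommand{\dd}{{\rm d}}
\newcommand{\sect}[2]{\par\bigskip\bigskip{\bf\large #1)\quad #2}\par\nopagebreak\smallskip}
\newcommand{\stat}[2]{\par\bigskip{\bf #1.\quad #2.}\par\nopagebreak}
\newcommand{\prf}[1]{\par\medskip{\bf Proof of #1.}\par\nopagebreak}
\newcommand{\pt}{\par\smallskip$\bullet$\quad}
\newcommand{\fin}{\hfill$\square$\par}

\begin{document}

\title{\bf A short convergence proof for the homographic scheme\\
for the scalar Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}\small
\noindent{\bf Abstract.}
We give a short proof of the theorem of Dubois and Sa\"{\i}di on the convergence of
their scheme for $x'+kx^2-2ax-q=0$, where $k>0$, $q\ge0$ and $a^2+kq>0$. The initial
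data are nonnegative (positive for the scheme) and lie in a fixed compact interval
to the right of the lower equilibrium. For time steps up to $(a^2+kq)^{-1/2}$, the
error estimate is uniform in time, of order one in general and of order two if
$a=0$. After an inversion, the error is bounded by a single induction on convex
combinations. We also show that the constants cannot be chosen independently of the
upper bound on the initial data.

\smallskip
\noindent{\bf Keywords:} Riccati equation, homographic scheme, long-time error estimate.

\noindent{\bf AMS classification:} 34H05, 65L20, 65L70.
\end{quotation}

\sect{1}{Introduction}

Consider a scalar state $w(t)$ driven by a control $v(t)$ through $w'=a\,w+b\,v$,
with $b\neq0$, and the cost
\[
\frac12\int_0^T\big(q\,w^2+r\,v^2\big)\,\dd t+\frac12\,d\,w(T)^2,
\qquad q\ge0,\quad r>0,\quad d\ge0 .
\]
The cost is minimized by the feedback $v(t)=-(b/r)\,x(T-t)\,w(t)$ (see {\it e.g.}
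Lewis \cite{Le86}), where, with $k=b^2/r$, the function $x$ solves the Riccati
equation
\begin{equation}\label{ode}
\frac{\dd x}{\dd t}+k\,x^2-2\,a\,x-q=0,\qquad x(0)=d .
\end{equation}

\pt
Dubois and Sa\"{\i}di \cite{DS00} discretize (\ref{ode}) by a homographic recurrence
which preserves positivity whatever the time step. Their Theorem~1 is an error
estimate for this scheme which is uniform in time. Its proof, the only one we know
of, is in the report \cite{DS2k}. There the exact and the discrete solutions are
transformed into two geometric sequences, whose $j$-th terms are compared through an
expansion of the logarithm with a remainder of order four. The argument takes seven
lemmas. It treats $a=0$ and $a\ne0$ separately, and in the second case it also
separates small and large values of $j$.

\pt
Our proof starts from the classical substitution $y=1/(x-x_-)$, where $x_-$ is the
lower equilibrium. We claim no novelty for this step. The variable used in
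\cite{DS2k} is an affine function of $y$. The corresponding closed form for the
discrete logistic equation is well known (see {\it e.g.} Ranferi Guti\'errez, Reyes
and Rosu \cite{RRR10}). The linearization of Kahan's method for Riccati equations,
which is close to the present scheme, is described by Celledoni {\it et al.}
\cite[Section~3.1]{CMMOQ14}.

\pt
The simplification lies in the estimate. In the variable $y$, the exact flow and the
scheme both move the current value a fixed fraction of the way to the same point. The
new error is therefore a convex combination of the old error and of a term that
measures the relative difference between the two fractions. This term is controlled
by the remainder of the trapezoidal rule. Thus the usual argument by stability and
consistency applies directly, and one inequality covers all $j$ and all $a$. We use
no result of \cite{DS00} or \cite{DS2k}.

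\pt
Section 2 recalls the scheme and states the theorem, and section 3 contains the whole
proof. Section 4 is a complement on the way the constants depend on the size of the
initial data.

\sect{2}{Scalar Riccati equation}

\pt
We assume throughout that
\begin{equation}\label{data}
k>0,\qquad q\ge0,\qquad a^2+kq>0 .
\end{equation}
The last condition is implicit in \cite{DS00}, since it is needed to define the time
scale $\tau$. This time scale and the two roots of $kx^2-2ax-q$ are
\[
\tau=\frac1{2\sqrt{a^2+kq}},\qquad
x^*=\frac1k\Big(a+\frac1{2\tau}\Big),\qquad
x_-=\frac1k\Big(a-\frac1{2\tau}\Big).
\]
We have $x^*-x_-=1/(k\tau)$, and $x_-\le0$ because $|a|\le1/(2\tau)$. We write
$a^\pm=(|a|\pm a)/2$, and $x(t;d)$ for the solution of (\ref{ode}).

\stat{Definition 1}{The homographic scheme \cite{DS00}}
Given $\Dt>0$ and $d_\Delta>0$, set $x_0=d_\Delta$ and
\begin{equation}\label{scheme}
\frac{x_{j+1}-x_j}{\Dt}+k\,x_j\,x_{j+1}-2a^+x_j+2a^-x_{j+1}-q=0,\qquad j\in\N .
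\end{equation}

\pt
Solving for $x_{j+1}$ gives
\[
x_{j+1}=\frac{(1+2a^+\Dt)\,x_j+q\,\Dt}{k\,\Dt\,x_j+1+2a^-\Dt},
\]
so by induction every $x_j$ is well defined and positive.

\stat{Theorem 1}{Convergence, uniformly in time}
Assume (\ref{data}). Fix $C>0$ and $0<\eta<1/(k\tau)$, and let $d\ge0$ and
$d_\Delta>0$ satisfy
\begin{equation}\label{init}
-\frac1{k\tau}+\eta\le d-x^*\le C,\qquad
-\frac1{k\tau}+\eta\le d_\Delta-x^*\le C .
\end{equation}
Put $L=C+1/(k\tau)$. Then for $0<\Dt\le2\tau$ and for all $j\in\N$,
\begin{equation}\label{main}
|x(j\Dt;d)-x_j|\;\le\;\frac{L^2}{\eta}\,
\max\Big(\frac{|d-d_\Delta|}{\eta},\;|a|\,\Dt,\;\frac{\Dt^2}{12\,\tau^2}\Big).
\end{equation}
In particular the error tends to zero, uniformly in $j$, as $\Dt\to0$ and
$d_\Delta\to d$. With $B=2\tau$ and
$A=\frac{L^2}{\eta}\max\big(\frac1\eta,\,|a|,\,\frac1{6\tau},\,\frac1{12\tau^2}\big)$,
we have for $0<\Dt\le B$ and $j\in\N$
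\begin{equation}\label{AB}
|x(j\Dt;d)-x_j|\;\le\;
\begin{cases}
A\,\big(\Dt+|d-d_\Delta|\big)&\text{if } a\neq0,\\[2pt]
A\,\big(\Dt^2+|d-d_\Delta|\big)&\text{if } a=0 .
\end{cases}
\end{equation}

\pt
The estimates (\ref{AB}) are those of \cite[Theorem~1]{DS00}. The further hypothesis
$1+2|a|\Dt-kq\,\Dt^2\ne0$ made there is not needed. The value $B=2\tau$ may be
compared with the values in \cite{DS2k}, which are at most $\tau/2$.

\pt
Our constant $A$ depends on $k,a,q,\eta$ and on $C$. In \cite{DS00}, $C$ is a given
constant and is not listed among the parameters of $A$ and $B$. That statement has
to be read with $C$ fixed: we show in section 4 that it is false if $A$ and $B$ are
required to be independent of $C$.

\sect{3}{Proof of the convergence}

We keep the hypotheses of Theorem 1 and set
\[
\sigma=\frac{\Dt}{\tau},\qquad D=1+|a|\,\Dt+\frac\sigma2,\qquad
\theta=\frac\sigma D,\qquad \omega=1-e^{-\sigma},\qquad y^*=k\tau .
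\]
Since $\sigma\le2$ we have $\sigma\le1+\sigma/2\le D$, so that $0<\theta\le1$.

\stat{Lemma 1}{The flow and the scheme are weighted means}
The quantities
\[
y(t)=\frac1{x(t;d)-x_-}\quad(t\ge0),\qquad y_j=\frac1{x_j-x_-}\quad(j\in\N)
\]
are well defined and belong, as does $y^*$, to the interval $I=[1/L,\,1/\eta]$.
Moreover
\begin{equation}\label{means}
y(t+\Dt)=(1-\omega)\,y(t)+\omega\,y^*,\qquad
y_{j+1}=(1-\theta)\,y_j+\theta\,y^* .
\end{equation}

\prf{Lemma 1}
\pt
By hypothesis, $d-x_-$, $d_\Delta-x_-$ and $x^*-x_-$ lie in $[\eta,L]$. Hence their
inverses $y(0)$, $y_0$ and $y^*$ lie in $I$.

\pt
Equation (\ref{ode}) reads $x'=-k\,(x-x_-)(x-x^*)$. For $x=x_-+1/y$ with $y>0$, it is
equivalent to $\tau y'=y^*-y$. The solution
$y(t)=e^{-t/\tau}y(0)+(1-e^{-t/\tau})\,y^*$ of this linear equation stays in $I$. It
therefore yields $x(t;d)$ for all $t\ge0$, and it satisfies the first relation of
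(\ref{means}).

\pt
The numbers $z_j=x_j-x_-$ are positive, since $x_j>0\ge x_-$. Substitute
$x_j=x_-+z_j$ in (\ref{scheme}). The constant terms cancel because $x_-$ is a root
of $kx^2-2ax-q$. As $kx_-+2a^-=|a|-\frac1{2\tau}$ and
$kx_--2a^+=-|a|-\frac1{2\tau}$, multiplication by $\Dt$ leaves
\[
(D-\sigma)\,z_{j+1}-D\,z_j+\sigma\,y^*z_j\,z_{j+1}=0 .
\]
Division by $D\,z_jz_{j+1}$ gives the second relation of (\ref{means}). Since
$0<\theta\le1$, it follows by induction that $y_j\in I$. \fin

\stat{Lemma 2}{Comparison of the two weights}
The number $\varepsilon=\omega/\theta-1$ satisfies
$\;-\sigma^2/12\le\varepsilon\le|a|\,\Dt$.

\prf{Lemma 2}
The error of the trapezoidal rule for $\omega=\int_0^\sigma e^{-s}\,\dd s$ is, by two
integrations by parts,
\[
R=\frac\sigma2\,(1+e^{-\sigma})-\omega=\frac12\int_0^\sigma s\,(\sigma-s)\,e^{-s}\,\dd s ,
\qquad\text{so}\quad 0\le R\le\frac{\sigma^3}{12}.
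\]
Since $R=\sigma-(1+\sigma/2)\,\omega$, we have
\begin{equation}\label{eps}
\varepsilon=\frac{\omega D-\sigma}{\sigma}=|a|\,\Dt\,\frac\omega\sigma-\frac R\sigma ,
\end{equation}
and the lemma follows from $0<\omega\le\sigma$. \fin

\prf{Theorem 1}
\pt
Let $e_j=y(j\Dt)-y_j$. We subtract the two relations (\ref{means}) and use
$\omega-\theta=\theta\varepsilon$:
\[
e_{j+1}=(1-\theta)\,e_j+\theta\,\varepsilon\,\big(y^*-y(j\Dt)\big).
\]
Thus $e_{j+1}$ is a convex combination of $e_j$ and of a number of modulus at most
$|\varepsilon|/\eta$. Moreover $|e_0|=y(0)\,y_0\,|d-d_\Delta|\le|d-d_\Delta|/\eta^2$.
By induction,
\begin{equation}\label{ej}
|e_j|\le\frac1\eta\,\max\Big(\frac{|d-d_\Delta|}\eta,\;|\varepsilon|\Big),
\qquad j\in\N .
\end{equation}

\pt
We return to the variable $x$. By Lemma 1,
\begin{equation}\label{back}
|x(j\Dt;d)-x_j|=\frac{|e_j|}{y(j\Dt)\,y_j}\le L^2\,|e_j| .
\end{equation}
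With (\ref{ej}) and Lemma 2, this is (\ref{main}). The estimates (\ref{AB}) follow,
the first one because $\Dt^2/(12\tau^2)\le\Dt/(6\tau)$. \fin

\sect{4}{Large initial data}

The proof is complete. We add that the constant $C$ matters only near $t=0$, and that
there it cannot be removed.

\stat{Proposition 1}{Role of the constant $C$}
Fix $k,a,q,\eta$ as in Theorem 1.

(i) Under the hypotheses of Theorem 1 and for $j\ge1$, the estimate (\ref{main})
remains true with $L$ replaced by $\frac1{k\tau}+\frac1{k\,j\Dt}$, which does not
depend on $C$.

(ii) There is no pair $A,B>0$ such that (\ref{AB}) holds for all $C>0$, all data
satisfying (\ref{init}), all $0<\Dt\le B$ and all $j\in\N$.

\prf{Proposition 1}
\pt
Since $|a|\Dt\le\sigma/2$, we have $D\le1+\sigma$. Hence both $1-\theta$ and
$1-\omega$ lie between $0$ and $1/(1+\sigma)$, and their $j$-th powers are at most
$1/(1+j\sigma)$. By (\ref{means}) and the positivity of $y(0)$ and $y_0$,
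\[
\min\big(y(j\Dt),\,y_j\big)\ \ge\ \frac{j\sigma}{1+j\sigma}\,y^*
=\Big(\frac1{k\tau}+\frac1{k\,j\Dt}\Big)^{-1}.
\]
Using this bound in (\ref{back}) in place of $1/L$ proves (i).

\pt
Fix $\Dt\le2\tau$, take $d=d_\Delta=x^*+C$ and let $C\to\infty$. Then $y(0)=y_0\to0$,
so $y(\Dt)\to\omega y^*$ and $y_1\to\theta y^*$. By (\ref{eps}),
\[
x_1-x(\Dt;d)\ \longrightarrow\ \frac1{k\tau}\Big(\frac1\theta-\frac1\omega\Big)
=\frac{\varepsilon}{k\tau\omega}=\frac{|a|}k-\frac R{k\,\omega\,\Dt}.
\]
As $\Dt\to0$ we have $R\sim\sigma^3/12$ and $\omega\sim\sigma$, so this limit equals
$|a|/k-\Dt/(12k\tau^2)+o(\Dt)$. It is not $O(\Dt)$ if $a\ne0$, and it is not
$O(\Dt^2)$ if $a=0$. This proves (ii). \fin

\pt
The values of $A$ displayed in \cite[(2.55) and (2.61)]{DS2k} involve $C$ only
through $\min(C,\frac1{k\tau}-\eta)$, and the values of $B$ do not involve it. By
(ii), these explicit values cannot be valid for all $C$. This does not affect the
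theorem for fixed $C$.

\sect{5}{Conclusion}

For a fixed range (\ref{init}) of initial data and for $\Dt\le2\tau$, the convergence
of the scalar homographic scheme, uniformly in time, reduces to one recurrence for
the error and to the remainder of the trapezoidal rule. Both orders of accuracy can
be read from the identity (\ref{eps}): its first term comes from the splitting
$a=a^+-a^-$ and is of order one, and its second term is of order two. The argument is
scalar, and we make no claim about the convergence of the matrix scheme of
\cite{DS00}.

\end{document}
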